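# How Much of an Old Audit Must Be Kept?

Claude

*Autonomous unpublished manuscript*

## Label-Optimal Release Decisions from Compressed, Untrusted Ledgers

### Abstract

Certifying that a model's risk on a large test pool lies below a threshold takes order $\Delta^{-2}$ trusted labels at margin $\Delta$. Mondal et al. (2026) show that an untrusted old audit, summarized by one number, does not raise the growth rate of the evidence. An accurate item-by-item record, equally untrusted, lowers the cost to order $\Delta^{-1}$. How much of the record is responsible for the gain? We study ledgers of $R$ bits per item, and write $L$ for the evidence a certificate requires. No ledger saves more than a constant factor when $R=O(\Delta^2)$. If many strata keep separate ledgers, the optimal cost is $\Theta(L/(\Delta^2+\Delta\sqrt R))$, so linear cost requires a constant fraction of the record. A single joint ledger escapes this tradeoff. By storing overlapping sums together with Gram matrices of the old losses, it uses $\tilde O(\Delta^{1/4})$ bits per item and certifies with $(1+o(1))L/\Delta$ labels. The leading constant is optimal among all ledgers of vanishing rate. The construction also improves polynomially on the Gur–Rothblum tradeoff for non-interactive proofs of approximate Hamming weight.

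## 1 Introduction

Consider a benchmark on which every version of a model is audited before release. The previous audit labeled every item, but only a summary was passed on, perhaps to limit leakage of the test set. The next auditor expects few outcomes to have changed, yet must issue a certificate that remains valid if they all have.

Mondal et al. (2026) call this status of history *untrusted advice*. Their certifier extracts a single mean from the old audit. In their canonical model, that number gives a head start and leaves the evidence per label unchanged. At the other extreme, an auditor holding every old loss can simply look for items that have become worse. This is quadratically cheaper, as is well known in election auditing.

This paper asks what happens between one number and the whole record. Prediction suggests a pessimistic answer. Suppose the old losses $x_i$ are independent $\mathrm{Ber}(p)$ variables and the ledger $Z$ has $RN$ bits. Since $\sum_i I(x_i;Z)\le H(Z)$, Pinsker's inequality gives

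$$\frac1N\sum_{i=1}^N\mathbb E\big(\mathbb E[x_i\mid Z]-p\big)^2\le \frac R2. \tag{1}$$

A ledger of vanishing rate thus explains almost none of the variance of a typical item. We show that it can nevertheless deliver the whole quadratic saving (Table 1).

| Ledger | Bits per item $R$ | Optimal number of fresh labels |
|---|---|---|
| Any | $O(\Delta^2)$ | $\Theta(L/\Delta^2)$ |
| Stratified | $\Delta^2\le R\le1$ | $\Theta\big(L/(\Delta\sqrt R)\big)$ |
| Joint | $C\Delta^{1/4}\log^9(1/\Delta)\le R=o(1)$ | $(1+o(1))\,L/\Delta$ |
| Full record | $1$ | $(1+o(1))\,(1-p)L/\Delta$ |

*Table 1: Costs for large pools and accurate history, with old risk at most $p$ and threshold $p+\Delta$.*

The contributions are as follows.

- **The price of compression.** We prove a lower bound for arbitrary ledgers and adaptive certifiers, and a sharp floor for ledgers of vanishing rate.
- **The tradeoff for stratified ledgers.** A ledger of rounded batch totals matches the lower bound up to a constant factor.
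- **The Gram ledger.** Our main result is a joint ledger of vanishing rate that attains the floor. It is valid under arbitrary drift, and its cost stays linear when the fraction of changed items is any fixed multiple of $\Delta$ below one.

Betting tests, batch totals, expanders and pinning are established tools. What is new is the use of stored inner products to prevent a large change in risk from hiding behind a few wrong sums, together with the matching bounds.

## 2 Related work

**Historical evidence and audits.** Prediction-powered inference uses side information as a control variate (Angelopoulos et al., 2023). Wang et al. (2026) build such predictions from scores bought in earlier rounds on a fixed task set. Eq. 1 limits what item-level predictions can gain from a short ledger. In risk-limiting election audits, polling costs $O(L/\Delta^2)$, comparison with item-level records costs $O(L/\Delta)$, and comparison with totals of size-$B$ batches costs $O(BL/\Delta)$; see the overview in Fuller et al. (2026). Stark (2023) combines reported totals with sampling of single ballots. We optimize over the record itself.

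**Proofs of proximity.** An untrusted ledger is a non-interactive proof of proximity for Hamming weight, and the closest earlier work is that of Gur and Rothblum (2018). At constant error, their block-total protocol uses $\tilde O(RN)$ bits and $\tilde O(1/(\Delta\sqrt R))$ queries. Their lower bound is $\Omega(\min\{N,\Delta^{-2}\})$ on the product of length and queries, which gives no information at fixed $R>0$ as $N\to\infty$. Theorem 4 removes the logarithms from their upper bound, Theorem 1 shows that the result is optimal for stratified proofs, and Theorem 6 shows that it is not optimal in general.

Arnon et al. (2024) study Hamming-weight proofs with one-sided error. With an *interactive* prover, about $1/\Delta$ queries suffice (Rothblum et al., 2013). Couteau et al. (2026) obtain the optimal order in that setting and apply it to model evaluation. Such a prover answers after seeing the auditor's random choices, which a stored ledger cannot do.

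**Techniques.** Our lower bounds combine change of measure (Kaufmann et al., 2016) with the idea of revealing a few coordinates so that the others look independent (Unruh, 2007; Raghavendra and Tan, 2012). The scale-dependent rounding in Theorem 4 follows the entropy method of discrepancy theory (Matoušek and Spencer, 1996). The overlapping checks in Theorem 6 come from expander codes (Tanner, 1981; Sipser and Spielman, 1996). Meir (2013) uses the related fact that pairwise products of codeword symbols form a tensor codeword.

## 3 Current-risk certification and ledger models

The pool has $N$ items, with old losses $x\in\{0,1\}^N$ and current losses $y\in\{0,1\}^N$. A bar denotes the pool mean. As in the Bernoulli submodel of Mondal et al., the cheap evaluator is identically zero, so residuals and losses coincide. The model is *unsafe* if $\bar y>\tau$.

Fix $p\in(0,1)$ and let $\tau=p+\Delta<1$. Fix error levels $0<\delta\le0.05$ and $0\le\beta\le0.1$, and put

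$$L=(1-\beta)\log\frac{1-\beta}{\delta}.$$

Logarithms are natural, and $\mathrm{kl}$ is binary relative entropy.

**Ledgers.** The pool is divided into $M$ equal strata. A *ledger of rate $R$* maps the old losses of each stratum to one of at most $2^{RN/M}$ values. We write $Z(x)$ for the list of these values. The ledger is *joint* if $M=1$, in which case it is an arbitrary $RN$-bit summary. It is *stratified* if $M\ge1/\Delta$.

**Certifiers.** A certifier sees a ledger value and buys labels $y_i$, adaptively and with private randomness, paying once for each item. It may move freely between strata. We impose two requirements.

- *Validity.* For every ledger value and every unsafe $y$, it certifies with probability at most $\delta$.
- *Usefulness.* If $\bar x\le p$, the ledger is $Z(x)$ and $y=x$, it certifies with probability at least $1-\beta$.

Its *cost* is the largest expected number of labels over the instances in the second requirement. Let $q_N(R,M)$ be the infimum of the cost over ledgers and certifiers. For $R\le1$ we have $q_N(R,M)\ge q_N(R,1)\ge q_N(1,1)$.

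## 4 Why compression has a price

A short ledger cannot rule out a small upward shift of the loss rate. When ledgers are kept separately, a shift can also be confined to a few strata, so that most labels are spent where nothing has changed.

**Theorem 1 (Price of compression).** *There is $c=c(p)>0$ with the following property. For all sufficiently small $\Delta$, all $N\ge N_0(p,\Delta,\delta,\beta)$, all $R\in[0,1]$ and all $M$ dividing $N$,*

$$q_N(R,M)\ \ge\ \frac{cL}{\Delta^2+\Delta\sqrt R+R/M}.$$

*Proof sketch.* Run the certifier several times and freeze the items it reads. In a suitably chosen further run, the ledger supplies only $O(R)$ information per label. Resample the unfrozen items in a random fraction $\theta$ of the strata, raising their loss rate by $h\asymp\sqrt R+\Delta$. A fraction $\theta\asymp\Delta/h+1/M$ makes the pool unsafe, and each label yields $O(\theta h^2)$ evidence against this alternative.

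The next result gives leading constants. The complete record lets the auditor skip items whose loss was already one. A ledger of vanishing rate cannot locate them.

**Theorem 2 (Linear floor).**

*(i) We have $\displaystyle\liminf_{N\to\infty}q_N(1,1)\ge L\Big/\log\frac{1-p}{1-\tau}$.*

*(ii) If $\gamma=R^{1/4}$ satisfies $0<\gamma<\min\{1-\tau,1/2\}$, then*

$$1+\liminf_{N\to\infty}q_N(R,1)\ \ge\ \frac{(1-\beta-\gamma)\log\frac{1-\beta-\gamma}{\delta}}{(1-p+\gamma)\log\frac{1-p-\gamma}{1-\tau-\gamma}}.$$

*The right side is $(1-o(1))L/\Delta$ as $\Delta,R\to0$.*

## 5 Certification by spot checks

A *spot check of sensitivity $f\in(0,1)$* uses $Z(x)$ to choose a random set of items, reads their current losses, and passes or fails. Whenever $\bar x\le p$, it must satisfy three conditions.

- **(a)** Each item is read with probability at most $1/N$.
- **(b)** It passes if $y=x$ on the items read.
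- **(c)** It fails with probability at least $f$ if $\bar y\ge\bar x+\Delta$.

By (a), a check costs at most one label on average. Our checks usually read nothing and occasionally read a large set.

To obtain a certifier, choose a tolerance $\eta\in[0,f)$. Abstain if the ledger value is not $Z(x')$ for any $x'$ with $\bar x'\le p$. Otherwise abstain with probability $\beta$, and with the remaining probability repeat the spot check independently. Start with wealth one. Multiply it by $(1-\eta)/(1-f)$ after a pass and by $\eta/f$ after a failure, and certify when it reaches $(1-\beta)/\delta$. This is a mismatch-based audit (Ek et al., 2025), with checks in place of single items.

**Proposition 3 (From sensitivity to labels).** *This certifier is valid. If $\bar x\le p$ and $y$ differs from $x$ on at most $\eta N$ items, it certifies with probability $1-\beta$, and its expected number of labels is at most*

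$$\frac{L+\log\frac1{1-f}}{\mathrm{kl}(\eta\|f)}.$$

*In particular, with $\eta=0$ its cost is at most $L/f+1$.*

To hedge against badly stale history, one can alternate its purchases with those of a label-only certifier and give each the level $\delta/2$.

### 5.1 The multiscale ledger

Within a stratum, arrange the items in a binary tree. For each node, store a rounded upper bound on its total old loss. The spot check reads one node and compares its current total with that bound.

**Theorem 4 (Optimal stratified ledger).** *There are absolute constants $c,C>0$ such that, if $R\le1$ and $n=N/M$ satisfies $Rn\ge C\log(2n)$, some ledger of rate $R$ has a spot check of sensitivity $c\Delta\sqrt R$.*

*Proof sketch.* Round the totals at level $j$ to width $w_j$. A violated bound at level $j$ can conceal only $2w_{j-1}$ more loss than its children conceal. The sensitivity is therefore of order $\Delta/\sum_jw_j$. Widths that peak at nodes of size about $1/R$, and decay in both directions, have sum $O(R^{-1/2})$ and need $O(R)$ bits per item.

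### 5.2 The Gram ledger

A stored sum that is wrong by a large amount is no more likely to be inspected than one that is wrong by a single unit. Overlapping sums do not obviously help, since their errors might imitate an impossibly large change in one item. We exclude such imitations by also storing inner products.

**Parameters.** Let

$$\ell=\lceil\log(1/\Delta)\rceil,\quad k=\ell^2,\quad B=\lfloor\Delta^{-1/4}\ell^{-4}\rfloor,\quad s=6\ell^4B,\quad a=2skB,\quad b=aB.$$

Pad the pool with known zero losses until its size $N'$ is a multiple of $ab$. Split it into *batches* of $B$ items. We use two families of partitions, both supplied by Lemma 9 in Appendix A.

**Inner partitions.** Take $k$ partitions of $\{1,\dots,a\}$ into groups of size $B$. Let $H$ be the $(ka/B)\times a$ matrix whose rows are the group indicators. Writing $\|\cdot\|_0$ for the number of nonzero entries, the lemma gives

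$$\|Hz\|_0\ge(k-2\ell)\|z\|_0\qquad\text{for all }z\in\mathbb R^a\text{ with }\|z\|_0\le2s. \tag{2}$$

**Outer partitions.** Take $k$ partitions of the set of batches into groups of $ab/B$ batches. Arrange each group as an $a\times b$ *table*. In every column, the batches occupy the groups of the first inner partition. Each batch thus lies in $k$ tables.

**The ledger.** For a table, let $X,Y\in\{\pm1\}^{a\times b}$ contain the values $2x_i-1$ and $2y_i-1$. For every table, store

$$HX\qquad\text{and}\qquad XX^\top.$$

Entries of $HX$ are called *stored sums*. The ledger also determines $X(HX)^\top=XX^\top H^\top$.

**The spot check.** Put $r=a/s$, and perform at most one of two probes.

- With probability $(1-1/\ell)/B$, choose a stored sum uniformly. Read its $B$ items and fail if the sum has changed.
- With probability $1/(2\ell rb)$, choose a table uniformly and read $2r$ independent uniform rows of it. Fail if $Y_uY_{u'}^\top\ne X_uX_{u'}^\top$ or $Y_u(HX)^\top\ne X_u(HX)^\top$ for some chosen rows $u,u'$.

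In all other cases the check passes.

For the analysis, let $\nu=\|HY-HX\|_0$ be the number of wrong sums in a table. Call row $u$ *heavy* if $Y_u(HX)^\top\ne X_u(HX)^\top$, or if row $u$ of $YY^\top-XX^\top$ has more than $s$ nonzero entries. Call the table *bad* if $\nu>ks/2$ or it has more than $s$ heavy rows. For a batch $I$, put $d_I=\sum_{i\in I}(y_i-x_i)$.

**Lemma 5 (Rigidity).** *If $\ell\ge4$ and a table is not bad, its batches satisfy*

$$(k-2\ell)\sum_I|d_I|\ \le\ \nu.$$

*Proof sketch.* Outside at most $2s$ rows, all the inner products are correct. Hence $Y$ agrees there with a rotated copy $XO$ that has the same stored sums as $X$. By Eq. 2, each entry where $Y$ and $XO$ differ accounts for almost $k$ wrong sums. Rotation preserves Euclidean length, so these entries of $XO$ have mean square one. On average, each difference is therefore no larger than a flipped label.

**Theorem 6 (Full sensitivity at vanishing rate).** *For all sufficiently small $\Delta$ and all $N\ge\Delta^{-5/4}$, the Gram ledger has rate $O(\Delta^{1/4}\ell^9)$, and its spot check has sensitivity $(1-6/\ell)\Delta$.*

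*Proof sketch.* Each bad table contributes at least $\ell B/N'$ to the failure probability, so we may assume that there are fewer than $\Delta N/(\ell B)$ of them. By expansion, at most that many batches lie in more than $\ell$ bad tables. These batches hide at most a fraction $1/\ell$ of the required increase in loss. Lemma 5 converts the rest into wrong sums.

The ledger tolerates drift on the scale of the margin. If any $\kappa\Delta N$ items change, with $\kappa<1$ fixed, Proposition 3 gives at most $(1+o(1))L/\{\Delta(1-\kappa+\kappa\log\kappa)\}$ expected labels.

### 5.3 What a ledger buys: a phase diagram in the rate

**Corollary 7 (Rate–label phase diagram).** *Fix $p,\delta,\beta$, and let $R\le1$ and $M$ depend on $\Delta$. Let $N\to\infty$ first and then $\Delta\to0$.*

1. *For any $M$, the optimal cost is $\Theta(L/\Delta^2)$ if $R=O(\Delta^2)$. It is $o(L/\Delta^2)$ if $R/\Delta^2\to\infty$.*
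2. *For $M\ge1/\Delta$, it is $\Theta\big(L/(\Delta^2+\Delta\sqrt R)\big)$.*
3. *For $M=1$ and $C\Delta^{1/4}\log^9(1/\Delta)\le R=o(1)$, with $C$ a large absolute constant, it is $(1+o(1))L/\Delta$. A cost of $O(L/\Delta)$ always requires $R=\Omega(\Delta)$.*
4. *For $R=1$, it is $(1+o(1))(1-p)L/\Delta$.*

For example, at $R=\Delta^{1/5}$ every stratified ledger needs $\Omega(L\Delta^{-11/10})$ labels, while a joint ledger of the same size needs $(1+o(1))L/\Delta$. Relative to the complete record, the joint ledger loses only the factor $1/(1-p)$.

## 6 Limitations

We do not determine the smallest joint rate that gives linear cost. It lies between $\Omega(\Delta)$ and $\tilde O(\Delta^{1/4})$. The Gram construction is asymptotic, and its logarithmic factors are far too large for realistic margins. We count labels and stored bits, ignore computation, and report no experiments.

Losses are binary, and the auditor must be free to choose which items to label. The savings also require an old audit of the *same* items that is still accurate on most of them. Validity needs no such accuracy. Mondal et al. use history from separate items and sample single items uniformly, so our results do not conflict with their phase diagram.

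## 7 Conclusion

Untrusted history raises the evidence per label by an unbounded factor once the ledger holds many more than $\Delta^2$ bits per item. Beyond that point, the organization of the ledger matters. Separate summaries obey a square-root tradeoff. A joint summary with second moments reaches the linear floor, even though it predicts almost nothing about a typical item. Two questions remain: whether higher moments can lower the exponent gap between $1/4$ and $1$, and what the leading constant is at a fixed positive rate.

## A Deferred statements

Both lower bounds use one experiment. Fix $0<p_0<p$, a ledger of rate $R$, and a useful certifier of cost $q$. Put $\bar q=q+1$. Draw $x\sim\mathrm{Ber}(p_0)^N$ and run the certifier repeatedly on $y=x$, with independent coins.

A purchase is *new* if the item has not been bought in any run so far. For a new purchase, let $\pi$ be the conditional probability that its label is one, given $Z$, all the coins and all the earlier labels.

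**Lemma 8 (Pinning).** *Let $\epsilon\in(0,1]$ and suppose $e^{-2N(p-p_0)^2}\le1/N$. There is a run with a deterministic index, called the test run, that certifies with probability at least $1-\beta-1/N$ and satisfies*

$$\mathbb E|V|\le\epsilon N,\qquad \mathbb E\sum1\le\bar q,\qquad \mathbb E\sum(\pi-p_0)^2\le R\bar q/\epsilon.$$

*Here $V$ is the set of items bought before the test run, and the sums range over its new purchases.*

The second lemma is a standard form of lossless expansion.

**Lemma 9 (Expanding partitions).** *Let $\ell$ be a sufficiently large integer, let $k=\ell^2$, and let $g\le e^\ell$ divide $m$. There are $k$ partitions of an $m$-element set into groups of size $g$ such that every set $U$ with $|U|\le m/(gk)$ satisfies*

$$\sum_G(|G\cap U|-1)_+\le\ell|U|, \tag{3}$$

*where $G$ ranges over the groups of all the partitions. Consequently, at least $(k-2\ell)|U|$ groups meet $U$ in exactly one element.*

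Taking $m=a$, $g=B$ and $U=\operatorname{supp}z$ gives Eq. 2.

## B Proofs

We use Hoeffding's (1963) inequality in the following form. A sum of $n$ draws in $[0,1]$, independent or taken uniformly without replacement, deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/n}$. For independent draws, the same bound holds for the largest centered partial sum. We also use Pinsker's inequality $\mathrm{kl}(u\|v)\ge2(u-v)^2$, Wald's identity, and Ville's inequality: a nonnegative supermartingale started at one ever reaches $A$ with probability at most $1/A$.

### B.1 Proofs for Section 4

**Proof of Lemma 8.** We have $\Pr(\bar x>p)\le1/N$, and a run buys at most $N$ items. Each run therefore buys at most $\bar q$ items on average and certifies with probability at least $1-\beta-1/N$.

Consider $K=\lceil\epsilon N/\bar q\rceil$ runs. Fix the coins $\omega$ and a ledger value $z$. A possible sequence $o$ of new labels then specifies a subcube of $\{0,1\}^N$, whose prior probability $P_0(o)$ is a product of Bernoulli probabilities. Thus

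$$\Pr(o\mid z,\omega)\le P_0(o)/\Pr(Z=z).$$

Taking expected logarithms and applying the chain rule gives

$$\mathbb E\sum_{\text{all }K\text{ runs}}\mathrm{kl}(\pi\|p_0)=\mathbb E\log\frac{\Pr(o\mid Z,\omega)}{P_0(o)}\le H(Z)\le RN.$$

Some run contributes at most $RN/K\le R\bar q/\epsilon$. Choose it and apply Pinsker's inequality. Finally, $\mathbb E|V|\le(K-1)\bar q\le\epsilon N$. $\square$

**Proof of Theorem 1.** Put $p_0=p-\Delta$, $h=10(\sqrt R+\Delta)$ and $p_1=p_0+h$. Theorem 2(i), proved independently below, gives $q\ge c'L/\Delta\ge1$ for small $\Delta$ and large $N$. This settles the case $h>(1-p)/2$, where $R$ is bounded away from zero. We may therefore assume $h\le(1-p)/2$, so that $p_1\in[p,(1+p)/2]$.

*Two laws.* Apply Lemma 8 with $\epsilon=1/40$. Let

$$\theta=\lceil8\Delta M/h\rceil/M\le1,$$

and let $S$ be the union of $\theta M$ strata, chosen uniformly and independently of the experiment. Then $h|S|\ge8\Delta N$.

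Under $P$, the test run sees $y=x$. Under $Q$, it sees $y=x$ outside $S\setminus V$, and independent $\mathrm{Ber}(p_1)$ losses on $S\setminus V$. The transcript consists of $Z$, $S$, the coins, and all labels seen up to the end of the test run.

*A likely event.* Define the transcript event

$$\mathcal G=\Big\{|S\cap V|\le|S|/4,\ \ \sum_{i\in S\cap V}(p_0-x_i)\le h|S|/4\Big\}.$$

Since $\mathbb E|S\cap V|\le|S|/40$, the first condition fails with probability at most $1/10$.

For the second condition, fix $S$, the coins and the losses outside $S$. Run the earlier runs with any fixed value for the ledgers of the strata in $S$. Their new labels in $S$ are then independent $\mathrm{Ber}(p_0)$ draws, at most $|S|$ in number. The condition fails with probability at most $e^{-h^2|S|/8}$. A union bound over the at most $2^{R|S|}$ values bounds the actual failure probability by $e^{-12\Delta^2|S|}$. This tends to zero uniformly in $R$ and $M$, because $|S|\ge8\Delta N$.

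*The alternative is unsafe.* Under $Q$,

$$\sum_i(y_i-p_0)=\sum_{i\notin S}(x_i-p_0)+\sum_{i\in S\setminus V}(y_i-p_1)+h|S\setminus V|+\sum_{i\in S\cap V}(x_i-p_0).$$

On $\mathcal G$, the last two terms total at least $h|S|/2\ge4\Delta N$. The first two are each at least $-\Delta N/2$, except with total probability at most $2e^{-\Delta^2N/2}$. When these bounds hold, $\bar y\ge p_0+3\Delta>\tau$.

Let $\mathcal A$ be the event that $\mathcal G$ holds and the test run certifies. The coins of that run are independent of $(Z,y)$. For large $N$, validity gives $Q(\mathcal A)\le2\delta$, while Lemma 8 gives $P(\mathcal A)\ge0.7$.

*The divergence.* Given any initial part of the transcript, the strata of $x$ are independent under either law. Each is distributed as its prior, conditioned on its own ledger and its own observed $x$-values. A new label outside $S$ therefore has the same conditional law under $P$ and $Q$.

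Inside $S$, the two conditional laws are $\mathrm{Ber}(\pi)$ and $\mathrm{Ber}(p_1)$. Under $P$ the purchases are independent of $S$, so each falls in $S$ with probability $\theta$. Using the chain rule, the bound $\mathrm{kl}(u\|v)\le(u-v)^2/\{v(1-v)\}$ and Lemma 8, we obtain

$$\mathrm{KL}(P\|Q)=\theta\,\mathbb E\sum\mathrm{kl}(\pi\|p_1)\le\frac{2\theta\bar q(40R+h^2)}{p_1(1-p_1)}\le C_p\,q\,\theta h^2.$$

On the other hand, data processing and $\delta\le0.05$ give

$$\mathrm{KL}(P\|Q)\ge0.7\log\frac1{2\delta}-\log2\ge\frac14\log\frac1\delta\ge\frac L4.$$

The theorem follows because $\theta h^2\le8\Delta h+h^2/M=O(\Delta^2+\Delta\sqrt R+R/M)$. $\square$

**Proof of Theorem 2.** We begin with (ii). Fix $p_0<p$ and apply Lemma 8 with $\epsilon=\gamma^2$. Let $T_0$ count the new purchases of the test run that have label zero. By Cauchy–Schwarz, $\mathbb E\sum|\pi-p_0|\le\gamma\bar q$. Hence

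$$\mathbb ET_0=\mathbb E\sum(1-\pi)\le(1-p_0+\gamma)\bar q. \tag{4}$$

Choose $\rho<1$ with $\rho(1-p_0-\gamma)>\tau-p_0$. Form $y$ by changing each zero of $x$ outside $V$ to one, independently with probability $\rho$. By Hoeffding's inequality, the event $\{|V|\le\gamma N,\ \bar y\le\tau\}$ has probability $o(1)$ as $N\to\infty$.

Let $\mathcal A$ be the event that $|V|\le\gamma N$ and the test run certifies on $x$. By Markov's inequality, its probability is $\alpha\ge1-\beta-\gamma-1/N$. With the same coins, the run behaves identically on $y$ unless one of its $T_0$ zeros was changed. Validity and Jensen's inequality give

$$\delta+o(1)\ge\mathbb E\big[\mathbf 1_{\mathcal A}(1-\rho)^{T_0}\big]\ge\alpha(1-\rho)^{\mathbb ET_0/\alpha}.$$

Therefore

$$\mathbb ET_0\,\log\frac1{1-\rho}\ge\alpha\log\frac{\alpha}{\delta+o(1)}.$$

The right side increases with $\alpha$ in the relevant range. Insert Eq. 4 and let $N\to\infty$. Then let $\rho$ decrease to $(\tau-p_0)/(1-p_0-\gamma)$, and let $p_0$ increase to $p$.

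For (i), repeat the argument with the first run as the test run, $V=\emptyset$ and $\gamma=0$. Replace Eq. 4 by $\mathbb ET_0\le q+N\Pr(\bar x>p)=q+o(1)$. $\square$

### B.2 Proofs for Section 5

**Proof of Proposition 3.** Let $\phi$ be the probability that one check fails. The mean wealth factor is

$$\phi\,\frac\eta f+(1-\phi)\frac{1-\eta}{1-f}.$$

It decreases in $\phi$ and equals one at $\phi=f$. If the certifier proceeds, its ledger equals $Z(x')$ for some $x'$ with $\bar x'\le p$. For unsafe $y$, condition (c) applied to $x'$ gives $\phi\ge f$. Ville's inequality bounds the certification probability by $(1-\beta)\cdot\delta/(1-\beta)=\delta$.

If at most $\eta N$ items have changed, conditions (a) and (b) give $\phi\le\eta$. The log wealth is then a random walk with drift at least $\mathrm{kl}(\eta\|f)>0$ and increments at most $\log\frac1{1-f}$. When $\eta=0$, no failure occurs. The walk reaches its boundary almost surely. Wald's identity, applied to truncations of the number of checks $T$, gives

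$$\mathrm{kl}(\eta\|f)\,\mathbb ET\le\log\frac{1-\beta}\delta+\log\frac1{1-f}.$$

Each check has conditional expected cost at most one. Multiplying by the probability $1-\beta$ of proceeding proves the bound. Finally, $\mathrm{kl}(0\|f)=\log\frac1{1-f}\ge f$. $\square$

**Proof of Theorem 4.** Pad each stratum with known zeros to size $n'=2^J<2n$, and put $N'=Mn'$. An ordering of a stratum defines a binary tree whose level-$j$ nodes contain $2^j$ items. Write $x(v)$ and $y(v)$ for the totals at node $v$.

Choose an integer $j_0$ with $C_1/R\le2^{j_0}<2C_1/R$, where $C_1$ is a large absolute constant. Put $w_0=1$ and, for $1\le j<J$,

$$w_j=2^{j/2}t_j,\qquad t_j=\begin{cases}1+j_0-j,&j\le j_0,\\ 2^{j_0-j},&j>j_0.\end{cases}$$

Then $W=\sum_{j<J}w_j=O(2^{j_0/2})=O(R^{-1/2})$.

Let $\mu$ be the mean old loss of the padded stratum. For a node at level $1\le j<J$, let $\xi_v=x(v)-2^j\mu$, let $m_v$ be an integer nearest to $\xi_v/w_j$, and define

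$$u_v=2^j\mu+(m_v+\tfrac12)w_j.$$

Put $u_v=1$ at the leaves and $u_v=x(v)$ at the root. At every level $j<J$, we have $x(v)\le u_v\le x(v)+w_j$.

*Rate.* Under a uniformly random ordering, $\mathbb E\xi_v^2\le2^j/4$ and $\Pr(|\xi_v|\ge w_j/2)\le2e^{-t_j^2/2}$. Also $|m_v|\le(2|\xi_v|/w_j)\mathbf 1\{|\xi_v|\ge w_j/2\}$. By Cauchy–Schwarz,

$$\mathbb E|m_v|\le\sigma_v^2:=\sqrt2\,t_j^{-1}e^{-t_j^2/4}.$$

Summing over the nodes at levels $1\le j<J$,

$$A:=\sum_v\sigma_v\le\frac{2n'}{2^{j_0}}\Big(\sum_{i\ge0}2^ie^{-(1+i)^2/8}+\sum_{i\ge1}2^{-i/2}\Big)=O(Rn/C_1).$$

By Markov's inequality, at least half of the orderings satisfy $\sum_v|m_v|/\sigma_v\le2A$. A union bound over the $2^{n'}$ strings shows that some fixed list of $n'+1$ orderings contains such an ordering for every string. The number of integer vectors satisfying this inequality is at most

$$e^{2A}\prod_v\sum_{m\in\mathbb Z}e^{-|m|/\sigma_v}\le e^{2A}\prod_v(1+2\sigma_v)\le e^{4A}.$$

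The ledger stores the stratum total, the index of the ordering, and the vector $(m_v)$. It takes at most $(n'+1)^2e^{4A}\le2^{Rn}$ values when $C_1$ and $C$ are large.

*Sensitivity.* Choose $j\in\{1,\dots,J\}$ with probability $w_{j-1}/W$. With probability $2^{-j}$, read a uniformly chosen level-$j$ node from the whole pool, and fail if $y(v)>u_v$. Each item is read with probability $1/N'$, so (a) holds. Condition (b) follows from $x(v)\le u_v$.

Let $e_v=(y(v)-u_v)_+$, which vanishes at the leaves. A level-$j$ node with children $v',v''$ satisfies

$$e_v\le e_{v'}+e_{v''}+2w_{j-1}\mathbf 1\{y(v)>u_v\}.$$

Let $F_j$ count the violated nodes at level $j$. Summing the inequality up the trees gives $\sum_i(y_i-x_i)\le2\sum_jw_{j-1}F_j$. If $\bar y\ge\bar x+\Delta$, the failure probability is therefore

$$\frac{\sum_jw_{j-1}F_j}{WN'}\ge\frac{\Delta}{4W}.\qquad\square$$

**Proof of Lemma 9.** Choose the partitions independently and uniformly. Fix $U$ of size $u\ge1$ and put $\xi=ug/m\le\ell^{-2}$. In each partition, place the elements of $U$ one at a time. The left side of Eq. 3 counts the placements into an already occupied group. Each of the $ku$ placements is of this kind with conditional probability at most

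$$\frac{(u-1)(g-1)}{m-u+1}\le\xi.$$

Thus $U$ violates Eq. 3 with probability at most $\binom{ku}{\ell u}\xi^{\ell u}\le(e\ell\xi)^{\ell u}$. There are at most $(eg/\xi)^u$ sets of size $u$. For large $\ell$, their total contribution is at most

$$\big[eg(e\ell)^\ell\xi^{\ell-1}\big]^u\le\big[e\ell^2(e^2/\ell)^\ell\big]^u\le3^{-u}.$$

These bounds sum to less than one, so suitable partitions exist.

Finally, $d\le2(d-1)$ for $d\ge2$. Groups that meet $U$ more than once therefore account for at most $2\ell u$ of the $ku$ incidences. $\square$

**Proof of Lemma 5.** *Step 1: the wrong inner products are confined to few rows.* Let $\mathcal K\subseteq\mathbb R^a$ be the space of vectors orthogonal to every row $h$ of $H$ for which $hY=hX$. At most $\nu$ rows of $H$ have $hY\ne hX$, so $\|Hz\|_0\le\nu$ for $z\in\mathcal K$. If also $\|z\|_0\le2s$, Eq. 2 gives

$$\|z\|_0\le\frac{\nu}{k-2\ell}\le s,$$

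because $\nu\le ks/2$ and $k-2\ell\ge k/2$.

The vectors of $\mathcal K$ with at most $s$ nonzero entries are therefore closed under addition, and they form a subspace. Any real subspace of $\mathbb R^a$ contains a vector whose support is the union of all its supports. So these vectors are all supported in one set of at most $s$ indices.

Suppose row $u$ is not heavy. Whenever $hY=hX$,

$$(YY^\top-XX^\top)_u\,h^\top=Y_u(hX)^\top-X_u(hX)^\top=0.$$

Row $u$ of $YY^\top-XX^\top$ thus lies in $\mathcal K$. It has at most $s$ nonzero entries, so it is supported in the common set. Remove that set and the heavy rows, at most $2s$ rows in all. The remaining set $U$ of rows satisfies

$$Y_UY_U^\top=X_UX_U^\top,\qquad Y_U(HX)^\top=X_U(HX)^\top.$$

*Step 2: a rotated copy.* By Step 1, the rows of $\binom{Y_U}{HX}$ and the rows of $\binom{X_U}{HX}$ have the same Gram matrix. Matching them defines an isometry between their spans, which extends to $\mathbb R^b$. Hence there is an orthogonal matrix $O$ with

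$$X_UO=Y_U,\qquad HXO=HX.$$

Put $\tilde X=XO$ and $D=Y-\tilde X$. Every column of $D$ has at most $2s$ nonzero entries, and $HD=HY-HX$. Applying Eq. 2 to each column gives

$$\nu\ge(k-2\ell)\|D\|_0. \tag{5}$$

*Step 3: the differences are small on average.* The squares of the entries of $\tilde X$ sum to $ab$, as do those of $X$. Outside the support of $D$, the entries of $\tilde X$ equal those of $Y$ and have square one. Therefore

$$\sum_{(u,j)\in\operatorname{supp}D}\tilde X_{uj}^2=\|D\|_0.$$

By Cauchy–Schwarz, the sum of $|\tilde X_{uj}|$ over this support is at most $\|D\|_0$. It follows that $\sum_{u,j}|D_{uj}|\le2\|D\|_0$.

Each batch $I$ is an inner group within one column. Since $HD=HY-HX$, the entries of $D$ on $I$ sum to $2d_I$. The batches of a table are disjoint, so $\sum_I|d_I|\le\|D\|_0$. Combining this with Eq. 5 proves the lemma. $\square$

**Proof of Theorem 6.** *Parameters.* Let $T=N'/(ab)$ be the number of tables in one outer partition. We have

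$$ab/B=a^2=144\ell^{12}B^4\le144\ell^{-4}/\Delta,\qquad ab\le144\ell^{-8}N.$$

For small $\Delta$, both group sizes $B$ and $a^2$ are at most $e^\ell$, so Lemma 9 applies. For the outer partitions, it covers sets of up to $T/k$ batches. The same estimates give

$$N/N'\ge1-1/\ell,\qquad \frac{\Delta N}{\ell B}+1\le\frac Tk. \tag{6}$$

*Rate.* Each of the $kT$ tables stores $(k+1)ab/B$ integers of absolute value at most $b\le e^\ell$. The rate is $O(k^2\ell/B)=O(\Delta^{1/4}\ell^9)$.

*Conditions (a) and (b).* There are $k^2N'/B$ stored sums, and each item lies in $k^2$ of them. The first probe therefore reads a given item with probability $(1-1/\ell)/N'$. The second reads it with probability at most

$$\frac1{2\ell rb}\cdot\frac1T\cdot\frac{2r}a=\frac1{\ell N'}.$$

This proves (a). Both probes compare a function of the items read with its old value, which proves (b).

*Contributions to failure.* Each wrong stored sum contributes $(1-1/\ell)/(k^2N')$ to the failure probability. A table with $\nu>ks/2$ thus contributes at least

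$$\frac{(1-1/\ell)s}{2kN'}\ge\frac{\ell B}{N'}.$$

Now suppose a table has more than $s$ heavy rows and the second probe selects it. Since $r=a/s$, the first $r$ sampled rows include a heavy row with probability at least $1-1/e$. Either that row fails the comparison with $HX$, or it has more than $s$ wrong inner products. In the latter case, the other $r$ rows reveal one with probability at least $1-1/e$. As $(1-1/e)^2>1/3$, the table contributes at least

$$\frac1{2\ell rb}\cdot\frac1{kT}\cdot\frac13=\frac{s}{6\ell^3N'}=\frac{\ell B}{N'}.$$

Contributions from different tables add, because a spot check selects at most one table.

*Condition (c).* Suppose $\bar y\ge\bar x+\Delta$, and let $v$ be the number of bad tables. If $v\ge\Delta N/(\ell B)$, the failure probability is at least $\Delta N/N'$, which suffices.

Otherwise, call a batch *exposed* if it lies in more than $\ell$ bad tables. There are at most $v$ exposed batches. Indeed, Eq. 6 shows that Eq. 3 applies to any set $U$ of $v+1$ batches. If they were all exposed, we would have

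$$\sum_{G\text{ bad}}(|G\cap U|-1)_+\ge(\ell+1)(v+1)-v>\ell|U|,$$

a contradiction.

The exposed batches contribute at most $vB\le\Delta N/\ell$ to $\sum_I|d_I|$. The other batches contribute at least $(1-1/\ell)\Delta N$, and each lies in at least $k-\ell$ tables that are not bad. Summing Lemma 5 over those tables shows that at least

$$(k-2\ell)(k-\ell)(1-1/\ell)\Delta N$$

stored sums are wrong. The failure probability is therefore at least

$$(1-2/\ell)(1-1/\ell)^3\,\Delta\,\frac N{N'}\ \ge\ (1-6/\ell)\Delta.\qquad\square$$

**Proof of Corollary 7.** Without a ledger, sample an item uniformly and call a loss of one a failure. The calculation in Proposition 3, with $(\eta,f)=(p,\tau)$, gives cost $O(L/\Delta^2)$. For $R>0$, Theorem 4 and Proposition 3 give cost $O(L/(\Delta\sqrt R))$ once $N$ is large.

Together with Theorem 1, these bounds prove parts 1 and 2. For part 2, note that $R/M\le\Delta\sqrt R$ when $M\ge1/\Delta$.

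The first claim of part 3 follows from Theorem 6, Proposition 3 and Theorem 2(ii). For the second, Theorem 1 shows that cost $O(L/\Delta)$ forces $(\Delta+\sqrt R)^2=\Omega(\Delta)$.

For part 4, store $x$ itself. Sample uniformly among the items with $x_i=0$, and fail if $y_i=1$. This costs at most one label and never fails when $y=x$. For unsafe $y$, it fails with probability at least

$$\frac{\tau-\bar x}{1-\bar x}\ge\frac{\Delta}{1-p}.$$

The calculation in Proposition 3 with $\eta=0$ gives cost at most $(1-p)L/\Delta+1$. This matches Theorem 2(i) to first order. $\square$
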